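# A Short Proof for Jones's Monte Carlo Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jones gave a three-step scheme for estimating the mean of a $[0,1]$ random variable and showed that it is an $(\epsilon,\delta)$ relative error approximation. That proof imports two deviation bounds and adapts them using two Taylor expansions and the inversion of a confidence radius. We give a short self-contained proof for the same scheme with the same constants. Its main ingredient is an exact identity for the gamma density, which handles both tails at once and needs no expansion. The proof also removes the original restrictions on the error parameters. Separately, we recover the bound on the expected number of samples.

## 1. Introduction

Many Monte Carlo algorithms reduce to estimating a small mean to a prescribed relative error. The number of samples this takes depends on the unknown mean and variance, so a scheme must first learn something about both. Dagum, Karp, Luby and Ross [4] did so at a cost that is optimal up to a constant factor. Jones [10] improved the constant by combining the biased Gamma Bernoulli Approximation Scheme (GBAS) [5, 6] with Catoni's M-estimator [3].

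The main theorem of [10], Theorem 3 there, states that this scheme meets its error specification. We prove it using only the thinning of a Poisson process, Stirling's inequality and Markov's inequality.

Section 2 states the problem, and Section 3 reviews the existing proof. Section 4 gives one error bound for each of the two estimators, and Section 5 combines them to prove the theorem. Section 6, which that proof does not use, treats the expected number of samples.

## 2. Problem: Estimating a Mean to Relative Error

Let $Z$ take values in $[0,1]$, with unknown mean $\mu>0$ and variance $\sigma^2$. We may draw independent copies of $Z$ and use auxiliary randomness. An estimate $\hat\mu$ is an $(\epsilon,\delta)$ *approximation* of $\mu$ if

$$\mathbb P\left(\left|\frac{\hat\mu}{\mu}-1\right|>\epsilon\right)\le\delta .$$

Jones's scheme finds a lower bound on $\mu$, then an upper bound on $\sigma^2$, and then the final estimate. Each step may fail with probability $\delta/3$.

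## 3. The Existing Proof

The proof in [10] has five components.

1. It quotes a tail bound for biased GBAS from Feng, Huber and Ruan [5]. For accuracy $t$ and bias constant $c=c(t)$, this bound has exponential base $xe^{1-x}$, where $x=1/(c(1-t))$, and a prefactor containing $1/(1-c(1-t))$.
2. It expands the base in $t$ and uses the sign of the remainder.
3. It does the same for the prefactor, which imposes a second condition on the sample size.
4. It quotes Catoni's confidence radius, which is the root of a quadratic.
5. It converts that radius into a sample size and checks a side condition.

A shortcut for components 4 and 5 is known: apply Catoni's exponential moment argument directly at the ends of the desired interval. Huber [7] does this for a related estimator. Our Lemma 1 is that argument, and we claim no novelty for it.

Our contribution is Lemma 2, which replaces components 1–3, including the proof of the quoted bound. The constant $c(t)$ was chosen in [5] to make the two tails decay at the same rate (see also [8]). We use this balance to avoid estimating either rate. After rescaling, the two tails carry equal constants whose *product* is a power of $1-t^2$, so each constant is known exactly. The sample size in [10] then follows by substitution.

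The underlying devices are classical. Geometric means of two likelihoods go back to Bhattacharyya [2], and gaining a square-root factor after a change of measure is familiar from Bahadur and Ranga Rao [1]. We do not claim a numerically sharper bound than that of [5]. Huber and Jones [9] later published a modified scheme. We have not consulted the full texts of [5] or [9], and our account of [5] follows [8, 10].

## 4. Two Estimators and Their Errors

### 4.1. Catoni's M-Estimator

Let

$$\psi(x)=\operatorname{sign}(x)\ln\left(1+|x|+x^2/2\right).$$

This function is odd, continuous and strictly increasing. Given $\alpha>0$ and independent draws $Z_1,\dots,Z_n$, the M-estimator is the unique solution $\hat\mu$ of

$$\sum_{i=1}^n\psi\big(\alpha(Z_i-\hat\mu)\big)=0 .$$

**Lemma 1** (after [3, 7])**.** *Let $b\ge\sigma^2$, $r>0$ and $\alpha=r/(b+r^2)$. Then*

$$\mathbb P(|\hat\mu-\mu|\ge r)\le 2\exp\left(-\frac{nr^2}{2(b+r^2)}\right).$$

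*Proof.* We have $e^{\psi(x)}\le1+x+x^2/2$. This is an equality for $x\ge0$. For $x<0$ it follows from $(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4\ge1$.

If $\hat\mu\ge\mu+r$, then $\prod_i e^{\psi(\alpha(Z_i-\mu-r))}\ge1$. By Markov's inequality and independence, this has probability at most

$$\left(1-\alpha r+\frac{\alpha^2(\sigma^2+r^2)}2\right)^n\le\left(1-\frac{\alpha r}2\right)^n\le e^{-n\alpha r/2}.$$

Since $\psi$ is odd, the same argument applied to $-Z$ bounds the other tail. □

### 4.2. Biased GBAS

Fix an integer $m\ge1$ and an accuracy $t\in(0,1)$. The estimator $\mathsf{GBAS}(m,t)$ flips independent $\mathsf{Bern}(p)$ coins, with $p>0$, until it has seen $m+1$ successes. It draws an independent $\mathsf{Exp}(1)$ variable for each flip, lets $R$ be their sum, and returns

$$\hat p=\frac{m}{c(t)R},\qquad\text{where}\quad c(t)=\frac{2t}{(1-t^2)\ln\frac{1+t}{1-t}} .$$

View the flips as the points of a Poisson process of rate 1. By thinning, the successes form a Poisson process of rate $p$, and $R$ is its $(m+1)$st point. Hence, as in [6], $G=pR$ has density

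$$g(y)=\frac{y^me^{-y}}{m!},\qquad y>0 .$$

This density is largest at $y=m$. Stirling's inequality $m!\ge\sqrt{2\pi m}\,(m/e)^m$ [11] therefore gives

$$g(y)\le\frac1{\sqrt{2\pi m}} .\tag{1}$$

**Lemma 2.** *For every $m\ge1$ and $t\in(0,1)$,*

$$\mathbb P\left(\left|\frac{\hat p}{p}-1\right|>t\right)\le\frac{2\,(1-t^2)^{m/2}}{t\sqrt{2\pi m}} .$$

*Proof.* Put $y_0=\frac m{2t}\ln\frac{1+t}{1-t}$, so that $\hat p/p=(1-t^2)y_0/G$. The error exceeds $t$ exactly when $G<(1-t)y_0$ or $G>(1+t)y_0$.

By the definition of $y_0$, the numbers $(1+t)^me^{-ty_0}$ and $(1-t)^me^{ty_0}$ are equal. Their product is $(1-t^2)^m$, so each equals $(1-t^2)^{m/2}$. Hence

$$g\big((1\pm t)y\big)=(1\pm t)^me^{\mp ty}g(y)=(1-t^2)^{m/2}\,e^{\mp t(y-y_0)}\,g(y).\tag{2}$$

Rescale each tail, apply (2) and (1), and integrate the exponential. The probability of error is

$$(1-t)\int_0^{y_0}g\big((1-t)y\big)\,dy+(1+t)\int_{y_0}^\infty g\big((1+t)y\big)\,dy
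\le\frac{(1-t^2)^{m/2}}{\sqrt{2\pi m}}\left(\frac{1-t}t+\frac{1+t}t\right).\qquad\square$$

**Corollary 1.** *If $\delta\in(0,1)$ and $mt^2\ge2\ln\big(6/(\sqrt{2\pi}\,\delta)\big)$, then $\mathbb P(|\hat p/p-1|>t)<\delta/3$.*

*Proof.* In Lemma 2, use $mt^2>\ln(18/\pi)>1$ and $(1-t^2)^{m/2}\le e^{-mt^2/2}\le\sqrt{2\pi}\,\delta/6$. □

## 5. Correctness of the Approximation Scheme

**Algorithm 1** (Algorithm 2 in [10]).

*Inputs:* $\epsilon,\delta,\gamma\in(0,1)$ and $w>0$.

*Output:* an estimate $\hat\mu$ of $\mu$.

Set $t_1=\epsilon^{1/3}$, $t_2=1-\gamma$ and $L=\ln(6/\delta)$. For $i=1,2$, set

$$m_i=k_i-1=\left\lceil\max\left\{\frac2{t_i^2}\ln\frac6{\sqrt{2\pi}\,\delta},\ \left(\frac1{t_i}+\frac23\right)^2\right\}\right\rceil .\tag{3}$$

Each step uses fresh randomness.

- **Step 1.** Obtain $\hat\mu_1$ from $\mathsf{GBAS}(m_1,t_1)$, using the $\mathsf{Bern}(\mu)$ coins $\mathbb 1(U\le Z)$, where $U$ is uniform on $[0,1]$.
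- **Step 2.** Let $h=w\epsilon\hat\mu_1$ and $a=\sigma^2+h$. Obtain an estimate $\hat a$ of $a$ from $\mathsf{GBAS}(m_2,t_2)$.
- **Step 3.** Let $b=\hat a/\gamma-h$ and $r=\epsilon\hat\mu_1/(1+t_1)$. Return the M-estimator $\hat\mu$ with $\alpha=r/(b+r^2)$ and $n=\lceil2L(b/r^2+1)\rceil$.

Three details are not specified in the statement of the algorithm in [10].

First, we round $n$ up, as the code in [10] does. Second, we replace a negative $b$ by $0$. Any other convention would serve for Theorem 1, whose proof counts this case as a failure.

Third, Step 2 calls for $\mathsf{Bern}(a)$ coins, although $a$ can exceed 1. We therefore allow it to use $\mathsf{Bern}(a/B)$ coins, for a known $B=B(h)$, and to multiply the result by $B$. The law of $\hat a/a$ does not depend on $B$, and $B=1$ is the step as written in [10].

The choice $B=h+1/2$ is always available, by a variant of the mixture in [10, Section 6.1]. With probability $h/B$, declare a success. Otherwise draw independent copies $Z,Z'$ and declare a success with probability $(Z-Z')^2$. Since $\mathbb E(Z-Z')^2=2\sigma^2$, this coin has mean $a/B$.

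**Theorem 1** (Theorem 3 in [10])**.** *The output of Algorithm 1 is an $(\epsilon,\delta)$ approximation of $\mu$.*

*Proof.* Apply Corollary 1 to Step 1, and then to Step 2 conditionally on Step 1. This gives

$$\mathbb P\big(\hat\mu_1>(1+t_1)\mu\big)<\delta/3,\qquad\mathbb P(\hat a<\gamma a)<\delta/3 .$$

Condition on any outcome of the first two steps in which neither event occurs. Then $r\le\epsilon\mu$ and $b\ge a-h=\sigma^2$. Step 3 uses fresh draws, so Lemma 1 bounds the conditional probability of $|\hat\mu-\mu|>\epsilon\mu$ by $2e^{-L}=\delta/3$. The total probability of failure is therefore less than $\delta$. □

The proof does not need the restrictions $\epsilon<2^{-3/2}$ and $\gamma>1-1/\sqrt2$ imposed in [10]. Nor does it use the second entry of the maximum in (3).

## 6. Bounds on the Expected Number of Samples

For completeness we also derive the cost bound, Theorem 5 of [10], following the moment calculation given there. Put $\tilde c_i=1+4t_i^2/3$ and

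$$F(\kappa)=\frac{k_1}{\mu}+\frac{\tilde c_1k_1k_2}{m_1w\epsilon\mu}
+\frac{2L(1+t_1)^2}{\gamma}\left[\frac{(\kappa-\gamma)w\tilde c_1k_1}{m_1\epsilon\mu}+\frac{\kappa\,\tilde c_1^{\,2}k_1(k_1+1)\sigma^2}{m_1^2(\epsilon\mu)^2}\right]+2L .$$

This function is increasing in $\kappa$. After collecting terms, the bound in [10] is $F(\tilde c_2k_2/m_2)$.

The calculation in [10] charges Step 3 the amount $2L(b/r^2+1)$, without rounding and without correcting a negative $b$. Let $T^*$ be the total cost under that accounting, and let $T$ be the actual number of draws of $Z$.

**Theorem 2.** *Suppose $\epsilon\le2^{-3/2}$ and Step 2 uses the coin above with $B=h+1/2$. Then*

$$\mathbb E[T^*]\le F(1),\qquad\mathbb E[T]\le F(1+t_2/4)+1 .$$

The first inequality implies the bound of [10] under its own accounting. The second includes the cost of the two corrections.

*Proof.* We have $1/c(t)=(1-t^2)\sum_{j\ge0}t^{2j}/(2j+1)$. Since $1\le2j+1\le3^j$,

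$$1\le c(t)\le\frac{1-t^2/3}{1-t^2}=1+\frac{2t^2}{3(1-t^2)} .$$

As $t_1^2\le1/2$, this gives $c(t_1)\le\tilde c_1$. Now $\mu/\hat\mu_1=c(t_1)G_1/m_1$ with $G_1\sim\mathsf{Gamma}(k_1,1)$, so

$$\mathbb E[\hat\mu_1^{-1}]\le\frac{\tilde c_1k_1}{m_1\mu},\qquad\mathbb E[\hat\mu_1^{-2}]\le\frac{\tilde c_1^{\,2}k_1(k_1+1)}{m_1^2\mu^2}.\tag{4}$$

Step 1 uses $k_1/\mu$ draws on average. Given Step 1, Step 2 uses $k_2B/a$ coins on average, and each coin has expected cost $1/B$. By Wald's identity, its expected cost is $k_2/a\le k_2/h$. Together with (4), this gives the first two terms of $F$.

For Step 3, suppose that for some constant $\kappa\ge1$,

$$\mathbb E[b\mid\hat\mu_1]\le\frac{\kappa a}\gamma-h=\frac{\kappa\sigma^2+(\kappa-\gamma)h}{\gamma}.\tag{5}$$

Multiplying by $2L/r^2$ and using (4) bounds $\mathbb E[2L(b/r^2+1)]$ by the remaining terms of $F(\kappa)$. It remains to verify (5).

We have $\hat a/a\le X:=m_2/G_2$, where $G_2\sim\mathsf{Gamma}(k_2,1)$ is independent of Step 1. Since $\mathbb EX=1$, the uncorrected $b$ satisfies (5) with $\kappa=1$.

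Since $h\le a$, the corrected $b$ is at most $(a/\gamma)\max\{X,\gamma\}-h$. Moreover,

$$\max\{X,\gamma\}=X+(1-X-t_2)_+\le X+\frac{(1-X)^2}{4t_2}.$$

By (3), $\mathbb V(X)=1/(m_2-1)\le t_2^2$. So the corrected $b$ satisfies (5) with $\kappa=1+t_2/4$. Rounding adds at most one draw. □

## 7. Conclusions

The correctness of Jones's scheme follows from the density identity (2), one exponential moment bound and a union bound. The identity replaces the imported gamma tail bound and both Taylor expansions, and it produces the constant $6/\sqrt{2\pi}$ in the sample sizes directly. The guarantee holds for all $\epsilon,\delta,\gamma\in(0,1)$ and all $w>0$.
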